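\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}[theorem]{Open Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\PosSLP}{\mathrm{PosSLP}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\hgt}{ht}

\begin{document}
\title{Gaussian Bayesian Learning in Social Networks\\ Is as Hard as Exact Real Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents on an undirected network who hold i.i.d.\ Gaussian measurements of a state $\theta$ and repeatedly tell their neighbors their posterior means. This is the standard example of tractable Bayesian learning: Mossel, Olsman and Tamuz showed that it can be computed with polynomially many exact operations on real numbers.

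We determine what happens when computation is measured in bits. On networks of bounded degree, an agent in round $t$ may need $2^{\Omega(t)}$ digits of her neighbors' announcements, with $t$ of order $\sqrt N$. With fewer digits, no rule comes close to the accuracy of her Bayesian estimate. This bound is unconditional, and $2^{\Theta(t)}$ is the correct order. We also show that simulating the process is polynomial-time equivalent to $\PosSLP$, the complete problem for polynomial time with unit-cost real arithmetic. This remains true if one only asks for an agent's posterior variance up to a constant factor. Finally, we show that on every network, agents who may deviate from Bayes' Law by $\eps$ can learn the average of all the signals in $N-1$ rounds, using $\mathrm{poly}(N,\log(1/\eps))$ bits.
\end{abstract}

\section{Introduction}
We study the computational cost of rational social learning, in the setting where it is thought to be lowest: signals are Gaussian, the network is known, and agents announce their posterior means.

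Earlier work on this cost falls into two groups, {\em hardness results} and {\em tractable cases}. In the first, H\k{a}z{\l}a, Jadbabaie, Mossel and Rahimian show that computing Bayesian actions is NP-hard~\cite{HJMR1}, and in fact PSPACE-hard~\cite{HJMR2}. Their reductions use directed networks and discrete signals whose laws vary from agent to agent. The second group includes learning on trees (Kanoria and Tamuz~\cite{KT}) and approximate agreement (Aaronson~\cite{Aar}). Its leading example on general networks is the Gaussian model of DeMarzo, Vayanos and Zwiebel~\cite{DVZ}, in which all agents eventually learn the average of the signals. Mossel, Olsman and Tamuz~\cite{MOT} proved that in this model the agents' calculation reduces to polynomially many steps of linear algebra.

That theorem counts an exact operation on real numbers as one step. Its authors point out that this convention sets numerical issues aside and may be unrealistic. For a single linear system the convention is harmless, since Gaussian elimination takes polynomial time in the bit model. Here, however, the solutions of one round are the matrix entries of the next. It is therefore unclear whether Gaussian agents have an easy task, or only a task that is easy for a very powerful machine.

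We show that they need the full power of that machine. The weights that the agents place on the signals can be made to carry out an arbitrary arithmetic computation. The signals are i.i.d.\ and the network is undirected, unweighted and of bounded degree, so the computation is encoded in the graph alone. To our knowledge these are the first computational lower bounds for the model.

Several of our ingredients have precedents. Lemma~\ref{lem:tree} extends the analysis of trees in~\cite{MOT}. Chains of least squares learners were studied, for their rate of aggregation, by Kearns, Roth and Ryu~\cite{KRR}. The loss of information caused by a common source, which we use for amplification, is the theme of Dasaratha and He~\cite{DH}. Straight-line programs have been embedded in Nash equilibria by Etessami and Yannakakis~\cite{EY} and in neural networks by Doron-Arad and Mossel~\cite{DM}. The distinction between approximating an exact solution and approximately satisfying its defining conditions is also from~\cite{EY}. Our positive result uses random linear network coding~\cite{Ho,SH}.

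\subsection{Model}
The model is that of~\cite{MOT}. The agents are the vertices of a connected undirected graph $G=(V,E)$ with $|V|=N$. Their common prior on the state $\theta\in\R$ is the improper uniform measure. Given $\theta$, the private signals $S_v$ are independent Gaussians with mean $\theta$ and variance one. At time $t=0,1,2,\dots$ agent $v$ announces
\[
X_v(t)=\E\big[\theta \,\big|\, S_v,\ \{X_w(s):(v,w)\in E,\ s<t\}\big].
\]
The graph is common knowledge. We write $p_v(t)$ for the {\em precision} of $v$ at time $t$, the reciprocal of her posterior variance. It does not depend on the signals. It equals $N$ when her estimate is the average $\bar S$ of all the signals.

\section{Results}
There are three results. In the first two, $\Delta\geq20$ is any fixed bound on the degrees.

\medskip\noindent\textbf{Exponentially Many Digits.} There are networks in which an agent's estimate at a time $t=\Theta(\sqrt N)$ has mean square error at most $1/(N-1)$, while every function of the first $2^{ct}$ digits of her observations has mean square error at least $\Delta/(10N)$ (Theorem~\ref{thm:digits}). Conversely, $2^{O(t)}\log N$ digits always suffice (Theorem~\ref{thm:upper}).

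\medskip\noindent\textbf{Completeness for Real Arithmetic.} It is $\PosSLP$-hard to distinguish between the case that every agent has precision at least $N-1$ at time $t$ and the case that a given agent has precision at most $10N/\Delta$. With unbounded degrees the second threshold can be lowered to $8N^{2/3}$. Conversely, the process can be simulated in polynomial time with a $\PosSLP$ oracle (Theorem~\ref{thm:complete}). The actions are hard to approximate even for typical signals, and even for an observer who sees all the signals (Corollary~\ref{cor:typical}).

\medskip\noindent\textbf{Efficient Approximate Rationality.} On every network there is a protocol with coefficients of polynomial length in which each announcement is within $\eps$ of the announcer's posterior mean, and all agents announce $\bar S$ at time $N-1$ (Theorem~\ref{thm:positive}).

\subsection{The model of computation}
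A {\em straight-line program} of length $\ell$ defines integers $g_0=1,g_1,\dots,g_\ell$, each the sum, difference or product of two earlier ones. Note that $|g_i|\leq 2^{2^\ell}$. The problem $\PosSLP$ is to decide, given the program, whether $g_\ell>0$.

Allender, B\"urgisser, Kjeldgaard-Pedersen and Miltersen~\cite{ABKM} proved that $\mathrm P^{\PosSLP}$ is exactly the class of languages decidable in polynomial time by a machine with rational constants and unit-cost real arithmetic and comparisons. The problem lies in the counting hierarchy and is not known to lie in the polynomial hierarchy. A polynomial-time algorithm for it would solve the sum of square roots problem and derandomize identity testing for arithmetic circuits~\cite{ABKM}. It is not known to be NP-hard, although B\"urgisser and Jindal~\cite{BJ} show, under a conjecture on radicals of polynomials, that $\PosSLP\in\mathrm{BPP}$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

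Running times below refer to Turing machines, and logarithms are in base two.

\subsection{The agents' calculation}
We restate the calculation of~\cite{MOT} geometrically. Let $e_v$ be the standard basis of $\R^V$, let $\one_A$ be the indicator of $A\subseteq V$, and let $\one=\one_V$. We write $|\cdot|$ for the Euclidean norm and $P_W$ for orthogonal projection on $W$.

An agent who knows $\langle y,S\rangle$ for all $y$ in a subspace $W$ knows $P_WS$. This is $\theta Y$ plus standard Gaussian noise in $W$, where $Y=P_W\one$. Her posterior therefore has mean $\langle Y,S\rangle/|Y|^2$ and precision $|Y|^2$. Hence the process is given by $W_v(0)=\R e_v$ and
\begin{equation}\label{eq:rec}
Y_v(t)=P_{W_v(t)}\one,\qquad W_v(t+1)=W_v(t)+\spn\{Y_w(t):(v,w)\in E\},
\end{equation}
with
\[
p_v(t)=|Y_v(t)|^2=N-|\one-Y_v(t)|^2,\qquad X_v(t)=\frac{\langle Y_v(t),S\rangle}{p_v(t)}.
\]
Precisions are at least one, and $p_v(t+1)\geq p_w(t)$ whenever $w$ is $v$ or a neighbor of $v$.

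The actions are linear in the signals, but~\eqref{eq:rec} is not linear in the vectors $Y_w(t)$. We compute with this nonlinearity. Section~\ref{sec:trees} shows how to make an undirected network behave like a directed tree. Section~\ref{sec:arith} makes such a tree do arithmetic on very small differences between weights. Section~\ref{sec:amp} turns the result into a large difference in precision.

\section{Projection Trees}\label{sec:trees}
\begin{definition}
A {\em projection tree} is a rooted tree whose leaves are labeled by {\em sources}. A label may be repeated, but not on two leaves with the same parent. Let $U$ be the set of labels. Each vertex $v$ has an {\em output} $y_v\in\R^U$. A leaf labeled $a$ outputs $e_a$. Any other vertex outputs the projection of $\one_U$ on the span of its children's outputs.
\end{definition}

Every output satisfies $|y|^2=\langle y,\one_U\rangle$. Hence a vertex with one child repeats that child's output, and subdividing edges changes nothing. A subtree whose leaves are labeled bijectively by a set $A$ outputs $\one_A$.

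Let $\hgt(v)$ be the largest distance from $v$ to a leaf below it. The {\em network} of a projection tree is obtained in two steps. First, replace the edge from each $v$ to each child $w$ by a path of length $\hgt(v)-\hgt(w)$, so that heights drop by one along every edge. Second, identify leaves that have the same label. The result is a connected simple graph on $V=I\cup U$, where the set $I$ of non-leaves induces a tree. All its vertices are ordinary agents with their own signals. For $v\in I$, let $\Gamma(v,t)$ be the ball of radius $t$ about $v$ in the tree $I$.

The signals of the sources first reach $v$ at time $\hgt(v)$. The next lemma says that up to and including that time, the other signals do not interfere.

\begin{lemma}\label{lem:tree}
For $v\in I$ we have $Y_v(t)=\one_{\Gamma(v,t)}$ if $t<\hgt(v)$, and $Y_v(t)=\one_{\Gamma(v,t)}+y_v$ if $t=\hgt(v)$.
\end{lemma}
\begin{proof}
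For a neighbor $w\in I$ of $v$ and $s\geq1$, let $C(w,s)$ be the set of vertices of the tree $I$ at distance $s$ from $v$ in the direction of $w$. Let $O(t)$ be spanned by $e_v$ and the vectors $\one_{C(w,s)}$ with $s\leq t$. These are indicators of disjoint sets with union $\Gamma(v,t)$, so $P_{O(t)}\one=\one_{\Gamma(v,t)}$. It thus suffices to show that $W_v(t)=O(t)$ for $t<\hgt(v)$, and that for $t=\hgt(v)$ the space $W_v(t)$ is the orthogonal sum of $O(t)$ and the span of the outputs of the children of $v$.

We use induction on $t$, for all $v$ together. The case $t=0$ is clear. Let $1\leq t\leq\hgt(v)$ and let $w\in I$ be a neighbor of $v$. The ball $\Gamma(w,t-1)$ consists of the sets $C(w,s)$ with $s\leq t$ and, if $t\geq2$, of $v$ and the sets $C(w',s)$ with $w'\neq w$ and $s\leq t-2$. Therefore
\[
\one_{\Gamma(w,t-1)}\equiv\one_{C(w,t)}\pmod{O(t-1)},
\]
and $O(t-1)=W_v(t-1)$ by induction. If $t<\hgt(v)$ or $w$ is the parent of $v$, then $t-1<\hgt(w)$, so observing $Y_w(t-1)$ adds exactly $\one_{C(w,t)}$. If $t=\hgt(v)$ and $w$ is a child, then $C(w,t)$ is empty and $t-1=\hgt(w)$, so it adds exactly $y_w$. Finally, if $v$ has a neighbor $a\in U$, then $t=\hgt(v)=1$ and $v$ observes $e_a$, the output of that leaf.
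\end{proof}

\section{Arithmetic with Weights}\label{sec:arith}
\subsection{Chains}
A {\em chain} is a projection tree grown by repeatedly adding a new root. The first root has two children, with outputs $e_o+e_{a_0}$ and $e_{a_0}+e_{b_0}$. Its output is $(\frac23,\frac43,\frac23)$ on the sources $(o,a_0,b_0)$. A source is {\em active} once it labels a leaf.

A {\em step} is specified by a family of sets of sources. Let $A$ be their union and $F$ the span of their indicators. We require that $o\notin A$, that $\one_A\in F$, and that the inactive sources in $A$, if any, form one of the sets. The children of the new root are the old root and, for each set, a subtree that outputs its indicator. These subtrees are binary unless we say otherwise. The {\em size} of a chain is its number of vertices.

If the root outputs $y$, we call $x=y/y_o$ the vector of {\em weights} and $\mu=1/y_o$ the {\em level}. Thus $x_o=1$ and
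\begin{equation}\label{eq:level}
|x|^2=\mu\langle x,\one\rangle.
\end{equation}

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[(a)] If $J$ is the active set, then $y$ is supported on $J$ and $|y-\one_J|^2\leq1/3$. The level and all active weights lie in $[1/4,4]$.
\item[(b)] For a given step let $\tilde x=x-P_Fx$ and $\sigma=\sum_{a\notin A}x_a\geq1$. The level and weights after the step are
\[
\mu'=|\tilde x|^2/\sigma,\qquad x'=\tilde x+\mu'\one_A.
\]
In particular, weights outside $A$ do not change.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At the first root $|y-\one_J|^2=1/3$. After a step, the new output is the point nearest to $\one_{J\cup A}$ in a subspace of $\R^{J\cup A}$ that contains $y+\one_{A\setminus J}$. So the distance does not increase. The active entries of $y$ thus lie within $1/\sqrt3$ of one, and $(1+1/\sqrt3)/(1-1/\sqrt3)<4$.

(b) The children span the orthogonal sum $F\oplus\R\tilde x$. Since $\one_A\in F\subseteq\R^A$, we have $P_F\one=\one_A$ and $\langle\tilde x,\one\rangle=\sigma$. The new output is therefore $\one_A+(\sigma/|\tilde x|^2)\tilde x$, and $\tilde x_o=1$.
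\end{proof}

\subsection{Registers and gates}
A {\em register} is an ordered pair $(a,b)$ of active sources other than $o$. Its {\em value} is $x_a-x_b$. Different registers are always disjoint. Reversing a pair negates its value at no cost. We use three kinds of steps, whose effects follow from Lemma~\ref{lem:step}(b).

\medskip\noindent\textbf{Refresh.} The family consists of the pairs $\{a,b\}$ of some registers, and possibly a set of inactive sources. On a register of value $u$ the vector $\tilde x$ is $(u/2,-u/2)$, so the new weights are $\mu'\pm u/2$ and the value is unchanged. The new sources all get weight $\mu'$. A pair of them forms a register of value zero, which we call {\em blank} until it is used. If the family contains no register, then $\tilde x=x$ and $\mu'=\mu$.

\medskip\noindent\textbf{Mix.} For registers $(a,b)$ and $(a',b')$ with values $u$ and $u'$, the family is $\{a,b\},\{b,a'\},\{a',b'\}$. The orthogonal complement of $F$ in $\R^A$ is spanned by $e_a-e_b+e_{a'}-e_{b'}$, and on $A$ the vector $\tilde x$ is $(u+u')/4$ times this vector. Both registers get the value $(u+u')/2$.

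\medskip\noindent\textbf{Erase.} The family consists of the singletons of a set $A_0$ of active sources, and possibly a set of inactive sources. Then $\tilde x$ is $x$ with its entries in $A_0$ set to zero. All of $A$ gets weight $\mu'$, and by~\eqref{eq:level}
\begin{equation}\label{eq:erase}
\mu'-\mu=\frac1\sigma\sum_{a\in A_0}x_a(\mu-x_a).
\end{equation}

From these steps we build three gates. A gate writes to blank registers and {\em consumes} its input registers, which are never used again.
\begin{enumerate}
\item {\em Copy.} Mix an input of value $u$ with a blank register $R_1$, and then mix $R_1$ with a blank register $R_2$. Both $R_1$ and $R_2$ have value $u/4$.
\item {\em Add.} Mix two inputs of values $u$ and $u'$, and then mix one of them with a blank register. The latter has value $(u+u')/4$.
\item {\em Square.} Refresh an input $(a,b)$ of value $u$ together with a blank register $(c,c')$. If $\mu$ is the resulting level, the four weights are $\mu+u/2$, $\mu-u/2$, $\mu$, $\mu$. Now erase $\{a,b,c'\}$. By~\eqref{eq:erase}, $\mu'=\mu-u^2/(2\sigma)$. The source $c$ keeps the weight $\mu$, so $(c,c')$ has value
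\begin{equation}\label{eq:square}
\frac{u^2}{2\sigma},\qquad\text{where }\sigma\text{ is the total weight outside }\{a,b,c'\}.
\end{equation}
\end{enumerate}
Informally, unequal weights on two equally good signals cause a loss that is quadratic in their difference. The square gate removes this loss and records how large it was.

The register $(a_0,b_0)$ starts with value $1$. Activating a blank pair and squaring into it, $n$ times in succession, gives a chain of size $O(n)$ with a register of value $\eps_n$, where
\begin{equation}\label{eq:tiny}
0<\eps_n\leq 2^{1-2^n}.
\end{equation}
This follows from~\eqref{eq:square}, since $\sigma\geq1$.

\subsection{Straight-line programs}
The factor $\sigma$ in~\eqref{eq:square} changes from gate to gate. This is a real difficulty, since a straight-line program may subtract doubly exponentially large numbers that are almost equal. We overcome it by running the whole computation at the scale $\eps_n$, where it hardly affects $\sigma$.

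\begin{lemma}\label{lem:slp}
Given a straight-line program $g_0,\dots,g_\ell$, one can construct in polynomial time a chain with $\ell+1$ unconsumed registers whose values $u_0,\dots,u_\ell$ satisfy, for some $s>0$ and all $i$,
\[
|u_i/s-g_i|\leq1\qquad\text{and}\qquad|u_i|\leq2^{-\ell}.
\]
\end{lemma}
\begin{proof}
Start with the chain of~\eqref{eq:tiny}, with $n$ to be chosen, and let $(a,b)$ be the register of value $\eps_n$. In a single step, refresh $(a,b)$ and activate all the blank registers that will be needed. Let $L$ be the set of sources involved in this step. It is followed by $T$ steps, each of which belongs to a gate and involves at most four sources, all in $L$. Both $T$ and $|L|$ will be $O(\ell^3)$ and independent of $n$.

We first show that the square gates among these steps have almost the same factor. The weights outside $L$ no longer change. Let $\sigma_0\geq1$ be their sum, and let $\nu\sigma_0$ be the sum of their squares, so that $\nu\in[1/4,4]$. Put $\eta=\max_{c\in L}|x_c-\nu|$, which is less than $4$ once $L$ is active. For a step with $A\subseteq L$, Lemma~\ref{lem:step}(b) gives
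\begin{equation}\label{eq:drift}
\sigma(\mu'-\nu)=\sum_{c\in L\setminus A}x_c(x_c-\nu)+|\tilde x_A|^2,
\end{equation}
where $\tilde x_A$ is the restriction of $\tilde x$ to $A$. In the activating step $A=L$ and $|\tilde x_A|^2=\eps_n^2/2$, so after it $\eta\leq\eps_n^2/2+\eps_n/2\leq\eps_n$. In each later step $\tilde x_A$ is a projection of $x_A-\nu\one_A$, so $|\tilde x_A|\leq2\eta$. Then~\eqref{eq:drift} gives $|\mu'-\nu|\leq\eta+4\eta^2\leq17\eta$, and $\eta$ grows by a factor of at most $20$. Hence $\eta\leq20^T\eps_n$ throughout.

Let $\xi=|L|\,20^T\eps_n$ and $\sigma_*=\sigma_0+(|L|-3)\nu$. In every square gate $|\sigma-\sigma_*|\leq\xi$ and $\sigma\geq1$. So the gate maps $u$ to $\kappa u^2(1+\xi')$ with $|\xi'|\leq\xi$, where $\kappa=1/(2\sigma_*)$ is the same for all gates. Also, every register in $L$ has absolute value at most $2\eta\leq\xi$.

We now describe the gates. After stage $j$ there will be registers with values $s_j\hat g_0,\dots,s_j\hat g_j$, where $s_j>0$ and $|\hat g_i-g_i|\leq E_j$. At stage $0$ we use $(a,b)$, with $s_0=\eps_n$ and $E_0=0$. Since $g_0=1$, each of $g_0,\dots,g_{j+1}$ can be written as
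\[
(\alpha+\beta)\gamma=\tfrac14\big[(\alpha+\beta+\gamma)^2-(\alpha+\beta-\gamma)^2\big],\qquad\alpha,\beta,\gamma\in\{0,\pm g_0,\dots,\pm g_j\}.
\]
In stage $j+1$, pass each register through a complete binary tree of copy gates, of the least depth that gives at least $6(j+2)$ copies. The copies have values $s'\hat g_i$ with a common $s'>0$. Blank registers supply zeros. For each of the $j+2$ expressions and each sign, three add gates produce $s'((\hat\alpha+\hat\beta)+(\pm\hat\gamma+0))/16$. Square these two registers, negate the second, and add. With $s_{j+1}=\kappa s'^2/256$, the result is $s_{j+1}$ times
\[
\tfrac14\big[(\hat\alpha+\hat\beta+\hat\gamma)^2(1+\xi')-(\hat\alpha+\hat\beta-\hat\gamma)^2(1+\xi'')\big],\qquad|\xi'|,|\xi''|\leq\xi.
\]
Each stage uses $O(\ell^2)$ gates, as promised.

Let $H=2^{2^\ell}$. If $E_j\leq1$, then $|\hat\alpha|,|\hat\beta|,|\hat\gamma|\leq2H$, and we may take $E_{j+1}=6HE_j+18H^2\xi$. By~\eqref{eq:tiny} we can choose $n=O(\ell)$ so that $\xi\leq(24H^2)^{-\ell}$. By induction $E_j\leq(24H^2)^j\xi\leq1$ for all $j\leq\ell$, and clearly $\xi\leq2^{-\ell}$. The construction only writes down the steps. It never evaluates $\eps_n$, $\kappa$ or $s_j$.
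\end{proof}

We record the degrees in these chains. Every vertex has at most four children. A source gains one leaf when it is activated, at most four in the gate that writes to it, and at most four in the gate that consumes it. The registers $(a_0,b_0)$ and $(a,b)$ each have one additional occurrence, but no gate writes to the former, and the gate that writes to the latter uses only two leaves per source. So each source labels at most nine leaves, and at most five if its register is unconsumed.

\section{Amplification}\label{sec:amp}
The values of the registers are far too small to affect anyone's precision directly. But what an agent learns from two vectors depends only on their span, however close they are. We therefore show one agent two copies of the computation that differ only in the last step.

Take a chain from Section~\ref{sec:arith}, of size $m$ and with source set $U_0$. Take two of its unconsumed registers $(a,b)$ and $(a',b')$, with values $u$ and $u'$. Let $q\geq16$, and let $M$ be a power of $q$ such that
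\begin{equation}\label{eq:M}
M\geq C(m+q)(m+\log M),
\end{equation}
where $C$ is a sufficiently large absolute constant. Let $B_0,\dots,B_q$ be disjoint sets of $M$ new sources each. Whenever $\one_{B_j}$ is needed, it is produced by a new complete $q$-ary tree.

Refresh the two registers and activate $B_1$ in the same step. Call the resulting weights $x$ and the level $\mu$. Now make two copies of the entire chain, with the same labels. In copy $0$, activate $B_0$. The weights become $x^0=x+\mu\one_{B_0}$, and the level remains $\mu$. In copy $1$, erase $\{a,a',b'\}$ and activate $B_0$ in the same step, obtaining weights $x^1$ and level $\mu+\delta$. By~\eqref{eq:erase},
\begin{equation}\label{eq:delta}
\delta=-\frac{x_au+u'^2}{2\sigma},\qquad1\leq\sigma\leq4|U|.
\end{equation}
Moreover,
\begin{equation}\label{eq:diff}
x^1-x^0=\omega+(\delta-\tfrac u2)e_a+\delta(e_{a'}+e_{b'}),\qquad\text{where }\ \omega=\delta\one_{B_0}-\tfrac{u'}2(e_{a'}-e_{b'}).
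\end{equation}

Add a vertex $r$ with $q+3$ children. These are the roots of the two copies, a leaf labeled $a$, a vertex with output $e_{a'}+e_{b'}$, and for each $j=2,\dots,q$ a vertex whose two children output $\one_{B_0}$ and $\one_{B_j}$. By~\eqref{eq:diff} the outputs of the children of $r$ span $F_0+\R\omega$, where
\[
F_0=\spn\{x^0,\ e_a,\ e_{a'}+e_{b'},\ \one_{B_0\cup B_2},\dots,\one_{B_0\cup B_q}\}.
\]
Let $h=\hgt(r)$. Finally, attach above $r$ a path of length $h$, ending in the root $r'$. Let $G$ be the network of this projection tree.

\begin{lemma}\label{lem:amp}
The graph $G$ has degrees at most $q+4$, and $(q+1)M\leq N\leq(q+5)M$. The projection of $\one$ on $\R^I\oplus F_0$ has squared norm at most $8M$. Suppose further that $K\geq128N^2$ and $|u|,|u'|\leq1/K$.
\begin{enumerate}
\item[(a)] If $u\neq0$ and $|u'|\leq|u|/K$, then $p_r(h)\geq N-1$, and $p_w(2h)\geq N-1$ for every agent $w$.
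\item[(b)] If $u'\neq0$ and $|u|\leq|u'|/K$, then $p_{r'}(2h)\leq8M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Vertices of $I$ have at most $q+3$ children. A source in some $B_j$ labels at most $q+1$ leaves. Each of $a,b,a',b'$ labels at most $2\cdot6+2$ leaves, and any other source at most $18$. This bounds the degrees.

There are $2q+2$ complete $q$-ary trees. Together they have at most $3M$ internal vertices, and none of their edges is subdivided. There are $O(m+q)$ other edges below $r$, each replaced by a path of length at most $h=O(m+\log M)$. By~\eqref{eq:M},
\begin{equation}\label{eq:I}
|I|+4|U_0|\leq4M,
\end{equation}
which gives the bounds on $N$.

Let $z_0=-\one_{B_0}+\one_{B_1}+\dots+\one_{B_q}$. It is orthogonal to $F_0$, because $x^0$ equals $\mu$ on $B_0\cup B_1$ and vanishes on the other $B_j$. Suppose that a subspace $F\subseteq\R^U$ is orthogonal to a vector $z$ with $z-z_0\in\R^{U_0}$ and $|z-z_0|\leq1$. Then
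\begin{equation}\label{eq:low}
|I|+|P_F\one_U|^2\leq|I|+|\one_U-z|^2\leq|I|+4M+\big(\sqrt{|U_0|}+1\big)^2\leq8M,
\end{equation}
by~\eqref{eq:I}. Taking $F=F_0$ and $z=z_0$ proves the claim about $\R^I\oplus F_0$.

Since $\Gamma(r,h)=\Gamma(r',2h)=I$, Lemma~\ref{lem:tree} gives
\[
p_r(h)=p_{r'}(2h)=|I|+|y_r|^2=N-|\one_U-y_r|^2,
\]
where $y_r$ is the projection of $\one_U$ on $F_0+\R\omega$.

(a) Here $|x_au+u'^2|\geq|u|/8$. So $|\delta|\geq|u|/(64N)>0$ by~\eqref{eq:delta}, and $|u'/\delta|\leq1/(2N)$. Hence $|\omega/\delta-\one_{B_0}|\leq1/(2\sqrt2N)$. By Lemma~\ref{lem:step}(a), $x^0/\mu$ is within $1/\sqrt3$ of $\one_{U_0\cup B_0\cup B_1}$. Therefore the vector
\[
\frac{x^0}\mu+\sum_{j=2}^q\Big(\one_{B_0\cup B_j}-\frac\omega\delta\Big)\in F_0+\R\omega
\]
is within $1/\sqrt3+1/(2\sqrt2)<1$ of $\one_U$, and $p_r(h)\geq N-1$. Every agent is within distance $h$ of $r$, and so has at least this precision at time $2h$.

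(b) Here $|\delta|\leq(4|u|+u'^2)/2\leq3|u'|/K$. The vector $e_{a'}-e_{b'}-u'e_o$ is orthogonal to $F_0$, since $x^0_{a'}-x^0_{b'}=u'$ and $x^0_o=1$. Its inner product with $\omega$ is $-u'$, while $\langle z_0,\omega\rangle=-\delta M$. So
\[
z=z_0-\frac{\delta M}{u'}\,(e_{a'}-e_{b'}-u'e_o)
\]
is orthogonal to $F_0+\R\omega$, and $|z-z_0|\leq3\sqrt3M/K\leq1$. Now apply~\eqref{eq:low}.
\end{proof}

\section{The Number of Digits}
The {\em observations} of $v$ at time $t$ are $S_v$ and her neighbors' announcements before time $t$. To read a number $X$ to $k$ digits is to learn $\lfloor2^kX\rfloor$. The estimate $X_v(t)$ has mean square error $1/p_v(t)$ for every value of $\theta$. To compare it with other rules we average over a standard Gaussian $\theta$. A lower bound for this average is also a lower bound for the worst $\theta$.

\begin{theorem}[Exponentially many digits]\label{thm:digits}
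For every $\Delta\geq20$ there is a $c>0$ such that for infinitely many $N$ there are a network of $N$ agents with degrees at most $\Delta$, an agent $v$ and a time $t=\Theta(\sqrt N)$ with the following property. We have
\[
\E\big[(X_v(t)-\theta)^2\big]\leq\frac1{N-1},
\]
but every function $f$ of the observations of $v$ at time $t$, read to at most $2^{ct}$ digits, satisfies
\[
\E\big[(f-\theta)^2\big]\geq\frac\Delta{10N}.
\]
\end{theorem}
\begin{proof}
Take the chain of~\eqref{eq:tiny} and activate one more blank register. Apply the construction of Section~\ref{sec:amp} with $u=\eps_n$, $u'=0$, $q=\Delta-4$ and the least admissible $M$. Then $N=\Theta(n^2)$ and $h=\Theta(n)$. Let $v=r$ and $t=h$. For large $n$, Lemma~\ref{lem:amp}(a) applies with $K=128N^2$ and gives the first inequality. It suffices to prove the second for $k=2^{n-2}$ digits.

Let $W=\R^I\oplus F_0$. By Lemma~\ref{lem:tree}, all but one of the observations of $r$ are functions of $P_WS$. The exception is $X=X_w(h-1)$, where $w$ is the child of $r$ leading to copy $1$. For this child, \eqref{eq:diff} gives
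\[
Y_w(h-1)\in\frac{\delta}{\mu+\delta}\,\one_{B_0}+W.
\]
We have $|\delta|\leq2\eps_n$, $\mu+\delta\geq1/4$, $p_w(h-1)\geq1$ and $\E|\langle\one_{B_0},S\rangle|\leq2M$. So there is a function $\tilde X$ of $P_WS$ with $\E|X-\tilde X|\leq16M\eps_n$.

Let $\tau=\sqrt{\eps_n}$. If $\lfloor2^kX\rfloor\neq\lfloor2^k\tilde X\rfloor$, then either $|X-\tilde X|>\tau$ or $X$ is within $\tau$ of $2^{-k}\mathbb Z$. The first event has probability at most $16M\tau$. The variable $X$ is Gaussian with variance at least one, so its density sums to at most $2^k+1$ over any translate of $2^{-k}\mathbb Z$. The second event therefore has probability at most $2\tau(2^k+1)$. By~\eqref{eq:tiny} both bounds are $o(1/N)$.

Outside an event of probability $o(1/N)$, then, $f$ equals a function $\tilde f$ of $P_WS$. Given $P_WS$, the state is Gaussian with variance $1/(1+|P_W\one|^2)$, which is at least $1/(1+8M)$ by Lemma~\ref{lem:amp}. Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. Hence, with $\zeta$ a centered Gaussian of variance $1/(1+8M)$,
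\[
\E\big[(f-\theta)^2\big]\geq\E\min\{(\tilde f-\theta)^2,1\}-o(1/N)\geq\E\min\{\zeta^2,1\}-o(1/N)=\frac{1-o(1)}{8M}.
\]
Since $N\geq(\Delta-3)M$ and $(\Delta-3)/8>\Delta/10$, the claim follows for large $n$.
\end{proof}

The function $f$ may depend arbitrarily on the network. By the triangle inequality its $L^2$ distance from $X_v(t)$ is at least $\sqrt{\Delta/10}-1-o(1)$ posterior standard deviations. An agent who reads the digits of her observations in order thus needs time $2^{\Omega(\sqrt N)}$ even to approximate her action. The dependence on $t$ is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:upper}
If all degrees are at most $\Delta$, then $X_v(t)$ is determined to within $\eps$ by the observations of $v$ read to $k\geq((2\Delta+1)^t+2)\log N+\log(1/\eps)$ digits.
\end{theorem}
\begin{proof}
The vectors $Y_w(s)$ are rational. Rescale each to a primitive integer vector, let $b(s)$ be the largest logarithm of the norm of such a vector at time $s$, and let $\beta(t)=\sum_{s<t}b(s)$. Choose a basis $A_1,A_2,\dots$ of $W_v(t)$ among $e_v$ and the rescaled vectors that $v$ has observed. Then $\Pi=\prod_i|A_i|^2\leq2^{2\Delta\beta(t)}$. The Gram determinant of this basis is an integer in $[1,\Pi]$, and its product with $Y_v(t)$ is an integer vector. Hence $b(t)\leq2\Delta\beta(t)+\log N$, and by induction $2\Delta\beta(t)\leq((2\Delta+1)^t-1)\log N$.

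Write $Y_v(t)=\sum_ic_iA_i$. By Hadamard's inequality, $A_i$ is at distance at least $|A_i|/\sqrt\Pi$ from the span of the other basis vectors, so $|c_i||A_i|\leq|Y_v(t)|\sqrt\Pi$. The coefficient of the $i$th observation in $X_v(t)$ is $c_i\langle A_i,\one\rangle/p_v(t)$, which is at most $\sqrt{N\Pi}$ in absolute value. There are at most $N$ terms, so rounding changes $X_v(t)$ by at most $N^{3/2}\sqrt\Pi\,2^{-k}\leq\eps$.
\end{proof}

\section{Computational Hardness}
We now consider an observer who knows the graph and all the signals. For her the action is well conditioned, since it is a linear function of $S$ of norm at most one. The precision does not involve the signals at all. Nevertheless, both are as hard to compute as anything that can be computed efficiently with exact real arithmetic.

\begin{theorem}[Completeness]\label{thm:complete}
\begin{enumerate}
\item[(a)] Given $G$, $v$, $t$ and rational signals, one can compare $X_v(t)$ and $p_v(t)$ with any given rational number in polynomial time with a $\PosSLP$ oracle.
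\item[(b)] Fix $\Delta\geq20$. Given a straight-line program with output $g$, one can construct in polynomial time a network with degrees at most $\Delta$, an agent $v$ and a time $t$ such that
\begin{align*}
g>0&\ \Longrightarrow\ p_w(t)\geq N-1\ \text{ for every agent }w,\\
g\leq0&\ \Longrightarrow\ p_v(t)\leq10N/\Delta.
\end{align*}
Without the bound on the degrees, $10N/\Delta$ can be replaced by $8N^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If no subspace in~\eqref{eq:rec} grows in some round, then none grows later, so at most $N^2$ rounds need to be simulated. As in~\cite{MOT}, each takes polynomially many field operations and zero tests. Following~\cite{ABKM}, represent each number by straight-line programs for a numerator and a denominator, and answer each test with the oracle.

(b) Let $\ell$ be the length of the program, which we may assume is large. We first turn the sign of $g$ into a large ratio, using the classical scaled Newton iteration for the sign function (see~\cite[Ch.~5]{Hig}). Start with $\rho=2g-1$. This is positive exactly when $g$ is, and $1\leq|\rho|\leq2^{2^{\ell+1}}$. If $1\leq|\rho|\leq R^2$, then $\frac12(\rho/R+R/\rho)$ has the sign of $\rho$ and absolute value in $[1,R]$. Apply this map with $R=2^{2^i}$ for $i=\ell,\ell-1,\dots,0$. At the end $1\leq|\rho|\leq2$. If $\rho=P/Q$, the map is
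\[
(P,Q)\mapsto(P^2+R^2Q^2,\ 2RPQ),
\]
so the final nonzero integers $P$ and $Q$ are computed by a program of length $O(\ell)$.

If $g>0$, then $P/Q\in[1,2]$, and so $|P+Q|\geq2\max\{|P-Q|,1\}$. If $g\leq0$, the same holds with $P+Q$ and $P-Q$ exchanged. Square each of these $\ell$ times, obtaining $g_\pm=(P\pm Q)^{2^\ell}$. Then $g_+\geq2^{2^\ell}\max\{g_-,1\}$ if $g>0$, and $g_-\geq2^{2^\ell}\max\{g_+,1\}$ otherwise.

Apply Lemma~\ref{lem:slp} to the extended program. Let $u$ and $u'$ be the values of the registers for $g_+$ and $g_-$, and let $K=2^\ell$. Then $|u|,|u'|\leq1/K$. If $g>0$, then $u\geq s(g_+-1)>0$ and $|u'|\leq s(g_-+1)\leq u/K$. If $g\leq0$, then likewise $u'>0$ and $|u|\leq u'/K$.

Now apply the construction of Section~\ref{sec:amp} with $q=\Delta-4$ and the least admissible $M$. Since $N$ is polynomial in $\ell$, we have $K\geq128N^2$. Lemma~\ref{lem:amp} gives the claim with $v=r'$ and $t=2h$, because $8M\leq8N/(\Delta-3)\leq10N/\Delta$. For unbounded degrees take $q=C'm$ and $M=q^2$. This satisfies~\eqref{eq:M} for a large constant $C'$, and $8M\leq8N^{2/3}$.
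\end{proof}

In particular, approximating a posterior variance within any fixed factor is polynomial-time Turing equivalent to $\PosSLP$. Hardness for actions follows, and it does not rely on unlikely signals.

\begin{corollary}[Typical signals]\label{cor:typical}
Suppose that a randomized polynomial-time algorithm is given a network with degrees at most $20$, an agent $v$, a time $t$, and access to the digits of signals drawn with $\theta=0$. Suppose that for every such network, agent and time, with probability at least $0.9$ it outputs a number within $0.1/\sqrt N$ of $X_v(t)$. Then $\PosSLP\in\mathrm{BPP}$.
\end{corollary}
\begin{proof}
Run the algorithm on the instance of Theorem~\ref{thm:complete}(b). The polynomially many digits that it reads can be sampled with negligible statistical error. Accept if its output is within $0.15/\sqrt N$ of $\bar S$. The difference $X_v(t)-\bar S$ is a centered Gaussian with variance $1/p_v(t)-1/N$. If $g>0$, this variance is at most $1/(N(N-1))$, and we accept with probability at least $0.9-o(1)$. If $g\leq0$, it is at least $1/N$. Then $|X_v(t)-\bar S|\leq0.25/\sqrt N$ has probability less than $0.2$, and we accept with probability at most $0.3+o(1)$.
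\end{proof}

\section{Approximately Bayesian Agents}
The lower bounds concern the exact process. We now show that they disappear if all agents may deviate slightly from their posterior means, and take each other's deviations into account.

\begin{definition}
In a {\em linear protocol}, agent $v$ announces $S_v$ at time $0$. At each later time she announces a linear combination of her observations, with fixed rational coefficients that sum to one. The protocol is {\em $\eps$-Bayesian} if every announcement is within $\eps$ in $L^2$ of the posterior mean of $\theta$ given the announcer's observations under the protocol.
\end{definition}

\begin{theorem}\label{thm:positive}
For every connected $G$ and $\eps\in(0,1)$ there is an $\eps$-Bayesian linear protocol in which all agents announce $\bar S$ from time $N-1$ on. Its coefficients have $\mathrm{poly}(N,\log(1/\eps))$ bits and can be found in expected time $\mathrm{poly}(N,\log(1/\eps))$.
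\end{theorem}
\begin{proof}
For $t\leq N-2$, write the announcement of $v$ as $\langle\lambda_v(t),S\rangle$, where
\[
\lambda_v(t)=e_v+\sum_{(v,w)\in E,\ s<t}\gamma_{v,t,w,s}\,(\lambda_w(s)-e_v).
\]
There are fewer than $N^4$ variables $\gamma$, and the entries of $\lambda_v(t)$ are polynomials in them of degree at most $t$.

For each $w$, some choice of $\gamma$ lets $w$ observe every signal by time $N-1$. Indeed, take a breadth-first tree rooted at $w$, and list the other agents as $v_1,\dots,v_{N-1}$ in order of depth. The depth of $v_i$ is at most $i$. Let the agent at depth $j\geq1$ on the path from $v_i$ to $w$ announce $S_{v_i}$ at time $i-j$. This is either her own signal or a child's previous announcement, and no agent has two tasks at the same time. So some $N\times N$ minor of the matrix of vectors observed by $w$ is a nonzero polynomial in $\gamma$. The product $\Phi$ of these minors over all $w$ is nonzero and has degree at most $N^3$.

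Let $R=2N^7$, and let $k$ be the least integer with $3N^2R\,2^{-k}\leq\eps$. Fix the coefficients in order of time. For each $v$ and $t$, compute exact coefficients $\gamma^*$ that give the posterior mean under the choices already made. The corresponding vector has norm at most one. Choose each $\gamma$ uniformly among the $R$ multiples of $2^{-k}$ immediately above $\gamma^*$. If all earlier vectors have norm at most two, this moves $\lambda_v(t)$ by at most $3N^2R\,2^{-k}\leq\eps$. By induction, $|\lambda_v(t)|\leq2$ and $\lambda_v(t)\in2^{-kt}\mathbb Z^V$. Thus all the linear systems that we solve have entries of polynomial length.

When one variable of a nonzero polynomial of degree at most $N^3$ is fixed, at most $N^3$ values make the polynomial vanish identically. So $\Phi(\gamma)=0$ with probability at most $N^7/R=1/2$. Check that every agent's observations at time $N-1$ span $\R^V$, and repeat if they do not. From that time on every posterior mean is $\bar S$, and each agent obtains it by solving one more linear system.
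\end{proof}

Each round of this protocol multiplies numerical errors by at most $2^{\mathrm{poly}(N,\log(1/\eps))}$. It can therefore be run, up to an additional error $\eps$, with announcements of $\mathrm{poly}(N,\log(1/\eps))$ digits. There is no conflict with Theorem~\ref{thm:complete}: each agent responds almost optimally to the others, but the resulting trajectory need not stay close to the exact one.

\section{Future research directions}
Our lower bounds are for specially constructed networks, and they exhibit a gap at one specified time. It would be interesting to know whether the same behavior occurs in typical networks.

\begin{open}
On a random regular graph of fixed degree, do $\mathrm{poly}(N)$ digits of the observations determine every action to within $1/N$?
\end{open}

Theorem~\ref{thm:complete} shows that it is $\PosSLP$-hard to find the first time at which all agents are nearly optimal. The time of {\em exact} convergence may be easier to find. Computing it from~\eqref{eq:rec} requires only zero tests, and these can be done in randomized polynomial time by reducing modulo a random prime (see~\cite{ABKM}). Mossel, Olsman and Tamuz~\cite{MOT} give families of graphs on which this time equals the diameter.

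\begin{open}
Can the graphs on which the convergence time equals the diameter be recognized in deterministic polynomial time, or is this as hard as identity testing for arithmetic circuits?
\end{open}

\end{document}
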